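# Optimal Dimensionality Reduction for Euclidean Distance with Dynamic Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted norm $\|x\|_w^2=\sum_i w_i^2x_i^2$ of a vector $x\in\mathbb R^d$ can be estimated from a linear compression of $x$, even if the weights are revealed only afterwards. Moretti, Pellizzoni and Silvestri obtain relative error $\varepsilon$ with probability $1-\delta$ in dimension about $\Delta^2\varepsilon^{-2}\ln(1/\delta)$, provided that $\|x\|_2^2\|w\|_4^2\le\Delta\|x\|_w^2$. We show that $\|w\|_4$ can be replaced by $\|w\|_p$ for any fixed finite $p\ge 2$, and that dimension $O(\Delta\varepsilon^{-2}\ln(1/\delta))$ then suffices. This is optimal. For $p=\infty$ and large $d$, a further factor $\ln^2d$ is necessary and sufficient. Both results are cases of one formula, which gives the optimal dimension in terms of $d,p,\Delta,\varepsilon,\delta$ up to universal constants, unless $\delta$ is doubly exponentially small in $p$.

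## 1 Introduction

A weight vector $w\in\mathbb R^d$ assigns an importance to each feature. It defines the weighted norm $\|x\|_w=(\sum_i w_i^2x_i^2)^{1/2}$ and the distance $\|x-y\|_w$. In similarity search the weights may belong to the query, so the data must be compressed before they are known. Rescaling the data and applying the Johnson–Lindenstrauss (JL) lemma is then impossible.

Moretti, Pellizzoni and Silvestri (2025) ask for a random linear map $g$, independent of $w$, and an estimator $\rho(g(x),w)$ of $\|x\|_w^2$. The estimator may use the randomness of $g$, and linearity turns estimates of norms into estimates of distances. Their main theorem gives a map into $\mathbb C^k$ with
$$k=O\!\left(\frac{\Delta^2\ln(1/\delta)}{\varepsilon^2}+\frac{\Delta\ln^2(1/\delta)}{\varepsilon}\right)$$
and error at most $\varepsilon\|w\|_4^2\|x\|_2^2/\Delta$ with probability $1-\delta$. The error is relative when $\|x\|_2^2\|w\|_4^2\le\Delta\|x\|_w^2$.

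The 4-norm is costly for spread-out weights: even $w=(1,\dots,1)$ requires $\Delta\ge\sqrt d$. This paper determines how far the hypothesis can be weakened, and what dimension each weakening requires.

### 1.1 Our results

Throughout, $d\ge2$, $p\in[2,\infty]$, $\Delta\ge1$, $\varepsilon,\delta\in(0,1/2]$, and
$$n=\varepsilon^{-2}\ln(1/\delta).$$
Implied constants are universal unless they carry a subscript.

**Theorem 1.1.** *For some $k=O(\min\{p,\ln d\}^2\,\Delta n)$, there are a random linear map $g:\mathbb R^d\to\mathbb R^k$ and an estimator $\rho$ such that each pair $x,w\in\mathbb R^d$ satisfies, with probability at least $1-\delta$,*
$$\big|\rho(g(x),w)-\|x\|_w^2\big|\le\varepsilon\max\big\{\|x\|_w^2,\ \|w\|_p^2\|x\|_2^2/\Delta\big\}.\tag{1}$$
*Consequently, with the same probability,*
$$\big|\rho(g(x),w)-\|x\|_w^2\big|\le\varepsilon\|x\|_w^2\qquad\text{if }\ \|x\|_2^2\|w\|_p^2\le\Delta\|x\|_w^2.\tag{2}$$

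For fixed $p>4$, statement (2) weakens the hypothesis of Moretti et al. and lowers $\Delta^2$ to $\Delta$, still with no dependence on $d$. Their additive bound also improves. Applying (1) with $(\varepsilon/\Delta,1)$ in place of $(\varepsilon,\Delta)$ replaces $\|w\|_4$ by $\|w\|_p$ and removes the $\ln^2(1/\delta)$ term.

To state the optimal dimension, define for $m>0$ and $\ell\ge1$
$$\Psi(m,\ell)=M\min\{\ell,\ln(ed/M)\},\qquad\text{where } M=\min\{d,m\ell\}.$$

**Theorem 1.2.** *Let $K=\min\{d,\Delta n\}+\Psi(m,\ell)$, where*
$$t=\min\{n,(\Delta^2n)^{p/(p+4)}\},\quad m=\max\{t,\Delta t^{1-2/p}\},\quad \ell=\max\{1,\min\{p,\ln(d/t)\}\}.$$

*(a) Guarantee (1) is attainable with $k=O(K)$.*

*(b) There is a universal $c\in(0,1/100)$ with the following property. Let $\varepsilon,\delta\le c^2$. Suppose a random linear map into $\mathbb R^k$ and an arbitrary estimator satisfy (1), or satisfy (2) with $\Delta\ge2$. Then $k=\Omega(\min\{d,\Delta n\})$. If also $\ln(1/\delta)\le(c\Delta/\varepsilon)^{p/2}$, then $k=\Omega(K)$.*

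The last condition holds automatically for $p\ge\ln n$. The lower bounds cover complex maps too, since $\mathbb C^k\cong\mathbb R^{2k}$. For small $\varepsilon,\delta$ and $d\ge(\Delta n)^2$, the theorem gives the following.

| Norm on the weights | Optimal dimension |
|---|---|
| fixed $p<\infty$ | $\Theta_p(\Delta n)$ |
| $\ln n\le p\le\ln d$ | $\Theta(p^2\Delta n)$ |
| $\ln d\le p\le\infty$ | $\Theta(\Delta n\ln^2d)$ |

Both parts of Theorem 1.2 come from a tight result for sparse weights. Let $\mathcal S(s)$ be the set of vectors in $[-1,1]^d$ with at most $s$ nonzero entries. An *$(\varepsilon,\delta,\Delta)$-sketch* for a set $\mathcal W$ of weights is a random matrix $A$ with an estimator $\rho$ such that, for all $\|x\|_2\le1$ and $w\in\mathcal W$,
$$\Pr\Big[\big|\rho(Ax,w)-\|x\|_w^2\big|>\varepsilon\big(\|x\|_w^2+1/\Delta\big)\Big]\le\delta.$$

**Theorem 1.3.** *Let $\ell\ge1$.*

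*(a) There is an $(\varepsilon,\delta,\Delta)$-sketch for $\mathcal S(ne^\ell)$ with $O(\Psi(\Delta n,\ell))$ rows.*

*(b) If $\varepsilon,\delta\le1/100$ and $ne^\ell\le d$, every such sketch has $\Omega(\Psi(\Delta n,\ell))$ rows.*

### 1.2 Related work

Moretti et al. also give a block construction with dimension of order $\sqrt d$, for constant $\varepsilon,\delta$, when both $x$ and $w$ are near-uniform. Kaski et al. (2025) give a multilinear JL transform that covers weighted norms.

Two special cases of Theorem 1.1 follow from known methods. For $p\le4$, one can use a quadratic estimator, bound its variance and take a median. Similar computations for quadratic forms appear in Gosset and Smolin (2018) and Hopkins et al. (2021).

For $p=\infty$, one can average $w_i^2$ over $O(\Delta n)$ indices from the $\ell_2$-sampler of Jayaram and Woodruff (2018), and multiply by an estimate of $\|x\|_2^2$. This costs $O(\Delta n\ln^2d)$ counters. Related sampling methods estimate subset norms and weighted sums chosen after sketching (Braverman et al., 2018; Cohen et al., 2020; Woodruff et al., 2025). Their bounds depend on $d$.

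To our knowledge, the dimension-free bound linear in $\Delta$ for $4<p<\infty$, the formula $K$, and the lower bound $\Omega(K)$ are new. Woodruff and Zhou (2026) report an $\Omega(\ln^3d)$ bit lower bound for perfect $\ell_2$-sampling. The reduction above does not transfer sampling lower bounds to our problem, in which the estimator outputs only one approximate number.

Our construction uses the subsampling and heavy-hitter scheme of Indyk and Woodruff (2005), in the telescoping form of Braverman and Ostrovsky (2013). Our lower bounds use spikes in Gaussian noise, as in Price and Woodruff (2011) and Andoni et al. (2013). They also use testing against independence (Ahlswede and Csiszár, 1986) and the leverage-score exchange argument of Cohen et al. (2015).

### 1.3 Outline of the paper

Section 2 collects standard tools and normalizes the problem. Sections 3 and 4 prove the two parts of Theorem 1.3. Section 5 deduces Theorems 1.1 and 1.2 and applies them to pairwise distances and near-uniform weights.

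## 2 Preliminaries

### 2.1 Basic concepts

We write $\odot$ for the entrywise product, $x_I$ for $x$ with its entries outside $I$ set to zero, and $\mathcal B_p$ for the unit ball of the $p$-norm. Mutual information is denoted by $\mathrm I(\cdot\,;\cdot)$.

Since $M\ln(ed/M)$ increases on $(0,d]$, the function $\Psi$ is nondecreasing in both arguments and at most $\min\{d,m\ell^2\}$. For $\alpha,\beta\ge1$ and $r\ge0$,
$$\Psi(\alpha m,\beta\ell)\le\alpha\beta^2\Psi(m,\ell),\qquad \Psi(2^{-r}m,\ell)\le(1+r)2^{-r}\Psi(m,\ell)\ \text{ if }m\ell\le d.\tag{3}$$
Changing $n$ or $d$ by a constant factor changes each of $t,m,\ell$, and hence $K$, by at most a constant factor.

We use Chernoff's bound in the following form. If $W$ is a sum of independent variables in $[0,B]$, then
$$\Pr[|W-\mathbb EW|\ge u]\le2e^{-u^2/(3B\,\mathbb EW)}\qquad(0\le u\le\mathbb EW).$$
A standard Gaussian vector $\omega\in\mathbb R^d$ satisfies $\Pr[\|\omega\|_2^2>2d]\le e^{-d/8}$.

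The two error probabilities of any test between laws $P_0,P_1$ sum to at least $\frac12e^{-\mathrm{KL}(P_1\|P_0)}$ (Tsybakov, 2009, Lemma 2.6). If both are at most $5\delta$ and $\delta\le1/100$, it follows that
$$\mathrm{KL}(P_1\|P_0)\ge\tfrac14\ln(1/\delta).\tag{4}$$

### 2.2 Johnson–Lindenstrauss estimates

Let $G$ be a $b\times d$ matrix with independent uniform entries in $\{\pm b^{-1/2}\}$. We call $\hat z=G^\top Gz$ a *$b$-row estimate* of $z$. It is computable from $Gz$, and its *error* is $\xi=\hat z-z$.

**Lemma 2.1.** *For fixed $u$, the variable $\langle u,\xi\rangle$ has mean zero and variance at most $2\|u\|_2^2\|z\|_2^2/b$. For a universal $c_0>0$ and all $\theta>0$,*
$$\Pr\big[|\langle u,\xi\rangle|>\theta\|u\|_2\|z\|_2\big]\le2e^{-c_0b\min\{\theta,\theta^2\}}.$$

The moments follow by expansion. The tail is Bernstein's inequality for an average of independent centered products of sub-Gaussian variables (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1).

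### 2.3 Normalization

**Lemma 2.2.**

*(a) An $(\varepsilon/4,\delta/2,\Delta)$-sketch for $\mathcal B_p$ yields (1) with $O(\ln(1/\delta))$ extra rows.*

*(b) A map satisfying (1) is an $(\varepsilon,\delta,\Delta)$-sketch for $\mathcal B_p$.*

*(c) A map satisfying (2) with $\Delta\ge2$ yields a $(12\varepsilon,\delta,\Delta)$-sketch for $\mathcal B_p$ in dimension $d-1$, with the same number of rows.*

*Proof.* (a) We may assume $x,w\neq0$. By Lemma 2.1, independent extra rows give $\nu\in[\|x\|_2^2,3\|x\|_2^2]$ with probability $1-\delta/2$. Apply the sketch to $x/\sqrt\nu$ and $w/\|w\|_p$, which is possible by linearity, and scale back.

(b) This is immediate.

(c) Given $\|x\|_2\le1$ and $w\in\mathcal B_p$, append the known entries $x_d=\sqrt{6/\Delta}$ and $w_d=\sqrt2$. The extended vectors satisfy $\|x'\|_2^2\|w'\|_p^2\le4\cdot3\le\Delta\|x'\|_{w'}^2$. Apply (2) and subtract $12/\Delta$. ∎

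## 3 Dimensionality reduction for sparse weights

Fix positive integers $a,\lambda$, and put $N=a\lambda$ and $M=\Delta N\ell$. We assume $M<d$, since otherwise the identity map suffices. Fix $\|x\|_2\le1$ and $w\in\mathcal S(Ne^\ell)$ with support $S$, and write
$$f_i=w_i^2x_i^2,\qquad F(I)=\sum_{i\in I}f_i,\qquad\Lambda=F(S)+1/\Delta.$$
We will estimate $F(S)$ within $O(\Lambda/\sqrt a)$ with probability $1-O(e^{-\lambda})$. Let $C_0$ be a sufficiently large universal constant.

**Blocks.** A *block of size $b$* for $z$ consists of three independent $b$-row estimates $\hat z,\hat z',\hat z''$, with errors $\xi,\xi',\xi''$. Querying it on a set $R$ with threshold $\kappa$ returns
$$H=\{i\in R:|\hat z_i|>2\kappa\},\qquad T=\sum_{i\in H}w_i^2\hat z_i'\hat z_i''.$$
Call $i$ *bad* if $|\xi_i|>\kappa$, and *good* otherwise. Then
$$|z_i|>\kappa\ \text{ for good }i\in H,\qquad |z_i|\le3\max\{\kappa,|\xi_i|\}\ \text{ for }i\in R\setminus H.\tag{5}$$

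**The map.** Put
$$\pi_j=\frac{2^{-j}}{\lambda},\qquad\kappa_j^2=\frac{\pi_j}{\Delta a},\qquad J=\min\{\lceil2\ell\rceil,\lceil\log_2(d/M)\rceil\},\qquad b=\lceil C_0\Delta a\ell\rceil.$$
The map consists of a *root* block of size $\lceil C_0M\rceil$ for $x$ and of $4\lambda+1$ independent *branches*.

A branch samples $U_0\subseteq[d]$ at rate $\pi_0$. It obtains $U_{j+1}$ from $U_j$ by keeping each element independently with probability $1/2$. For each $0\le j\le J$, it stores an independent block of size $b$ for $x_{U_j}$. It also stores the entries of $x$ at the first $b$ indices of $U_J$. The total number of rows is $O(M(J+1))=O(\Psi(\Delta N,\ell))$.

**The estimator.** Query the root on $S$ with threshold $\kappa_0$ to obtain $H$ and $T$. Let $R=S\setminus H$. In each branch, start from $R_0=R\cap U_0$ and proceed as follows.

1. For $j<J$, query block $j$ on $R_j$ with threshold $\kappa_j$ to obtain $H_j,T_j$. Set $R_{j+1}=(R_j\setminus H_j)\cap U_{j+1}$.
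2. Set $H_J=R_J$. If $J=\lceil2\ell\rceil$, compute $T_J=\sum_{i\in H_J}w_i^2\hat z_i'\hat z_i''$ from block $J$. Otherwise set $T_J=F(H_J)$.
3. Return $Z=\sum_{j=0}^JT_j/\pi_j$.

The final estimate is $T$ plus the median of the branch outputs.

The second case of step 2 is computable when $|U_J|\le b$. In that case $\mathbb E|U_J|\le M/\lambda\le b/100$, so this holds with probability at least $0.99$. A branch that cannot compute $Z$ returns zero. We analyze $Z$ itself and account for this event at the end.

### 3.1 Results in expectation

In this subsection we condition on the root, so $R$ is fixed. Define
$$X_j=\frac{T_j-F(H_j)}{\pi_j},\qquad Y_j=\frac{F(R_{j+1})}{\pi_{j+1}}-\frac{F(R_j\setminus H_j)}{\pi_j}.$$
Telescoping gives
$$Z=\frac{F(R_0)}{\pi_0}+\sum_{j\le J}X_j+\sum_{j<J}Y_j.\tag{6}$$
Expose $U_0$, then the first estimate of block $0$, then its other two estimates, then $U_1$, and so on. In this order $X_0,Y_0,X_1,\dots$ are martingale differences. In particular,
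$$\mathbb EZ=\mathbb E\sum_{j\le J}F(H_j)/\pi_j=F(R).\tag{7}$$
The next lemma shows that the error does not grow with the number of levels.

**Lemma 3.1.** *With probability at least $0.98$, $|Z-F(R_0)/\pi_0|=O(\Lambda/\sqrt a)$.*

*Proof.* Let $\chi_j$ be the indicator of $\|x_{U_j}\|_2^2\le100\pi_j$. The sequence $\|x_{U_j}\|_2^2/\pi_j$ is a nonnegative martingale with mean at most one. By the maximal inequality, all $\chi_j$ equal one with probability at least $0.99$.

The variables $\chi_jX_j,\chi_jY_j$ are again martingale differences, hence orthogonal. By (6) and Chebyshev's inequality, it suffices to show that their second moments sum to $O(\Lambda^2/a)$.

*Bad coordinates.* Let $B_j=\chi_j\sum\xi_i^4$, where the sum is over the bad $i\in R_j$ in block $j$. When $\chi_j=1$, Lemma 2.1 gives, conditionally on the past and for $y\ge1$,
$$\Pr[|\xi_i|>y\kappa_j]\le2e^{-c_0by/(100\Delta a)}\le2e^{-\ell y}.$$
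Integrating, each $i\in R_j$ contributes $O(\kappa_j^4e^{-\ell})$ to $B_j$ in expectation. Since $\mathbb E|R_j|\le\pi_jNe^\ell=2^{-j}ae^\ell$,
$$\sum_j\frac{\mathbb EB_j}{\pi_j^2}=O\Big(\sum_j\frac{2^{-j}a}{(\Delta a)^2}\Big)=O(\Lambda^2/a).\tag{8}$$

*Sampling errors.* Conditionally on the past, $\pi_jY_j$ is a sum of the $f_i$, $i\in R_j\setminus H_j$, with independent uniform signs. By (5),
$$\mathbb E[\chi_jY_j^2]\le\sum_{i\in S}f_i\,\frac{x_i^2}{\pi_j}\,\mathbf 1\Big[\frac{x_i^2}{\pi_j}\le\frac9{\Delta a}\Big]+\frac{81\,\mathbb EB_j}{\pi_j^2}.$$
For each $i$, the factors multiplying $f_i$ form a geometric series in $j$ with sum at most $18/(\Delta a)$. With (8), the total is $O(\Lambda^2/a)$.

*Estimation errors.* Let $u=(w\odot w)_{H_j}$. Unless $T_j$ is exact,
$$\pi_jX_j=\langle u\odot x,\xi'\rangle+\langle u\odot x,\xi''\rangle+\langle u\odot\xi',\xi''\rangle.$$
These three terms are conditionally orthogonal. When $\chi_j=1$ we have $2\|x_{U_j}\|_2^2/b\le\kappa_j^2$. Lemma 2.1 then bounds the conditional second moment of $\pi_jX_j$ by
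$$2\kappa_j^2F(H_j)+\kappa_j^4\|u\|_2^2.$$
For $j<J$, (5) gives $\chi_j\kappa_j^4\|u\|_2^2\le\kappa_j^2F(H_j)+B_j$. For $j=J=\lceil2\ell\rceil$, we use $\|u\|_2^2\le|R_J|$ and
$$\frac{\kappa_J^4\,\mathbb E|R_J|}{\pi_J^2}\le\frac{2^{-J}e^\ell}{\Delta^2a}\le\frac{\Lambda^2}{a}.$$
By (7) and (8), therefore, $\sum_j\mathbb E[\chi_jX_j^2]\le3F(R)/(\Delta a)+O(\Lambda^2/a)=O(\Lambda^2/a)$. ∎

### 3.2 Results in high probability

Each branch sees only a $1/\lambda$ fraction of the coordinates. This is enough because the root removes the large ones.

**Lemma 3.2.** *With probability $1-O(e^{-\lambda})$, we have $|T-F(H)|=O(\Lambda/\sqrt a)$, and there is a set $E\subseteq R$ with*
$$F(E)=O(\Lambda/\sqrt a),\qquad\sum_{i\in R\setminus E}f_i^2=O(\Lambda^2/N).$$

*Proof.* Note that $\kappa_0^2=1/(\Delta N)\le\Lambda/N$. We first show that, with probability $1-O(e^{-\lambda})$,
$$\|\xi_I\|_2^2\le\kappa_0^2\,r\ln(eN/r)\quad\text{for all integers }\lambda\le r\le N\text{ and all }I\subseteq S,\ |I|\le r.\tag{9}$$
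Fix $r$. For each subset of $S$ of size $\min\{r,|S|\}$, take a $1/2$-net of the unit vectors supported on it, with at most $5^r$ points. The logarithm of the total number of points is at most
$$r\ln(5eNe^\ell/r)\le4\ell r\ln(eN/r).$$
Apply Lemma 2.1 to each point, with $\theta^2=\frac14\kappa_0^2r\ln(eN/r)\le1$. Each fails with probability at most $2\exp(-\frac14c_0C_0\ell r\ln(eN/r))$. For large $C_0$, the union bound is at most $2e^{-r}$, and outside that event $\|\xi_I\|_2\le2\theta$. Summing over $r$ proves (9). Assume from now on that (9) holds for both $\xi$ and $\xi'$.

Taking $r=N$ shows that fewer than $N$ coordinates of $S$ are bad. Rank the coordinates of $S$ by decreasing $|\xi_i|$, and let $E$ consist of the bad elements of $R$ of rank at most $\lambda$. By (5) and (9),
$$F(E)\le9\kappa_0^2\lambda\ln(ea)=O(\Lambda/\sqrt a).$$
The coordinate of rank $r\in(\lambda,N]$ has $\xi_i^2\le\kappa_0^2\ln(eN/r)$. Treating good and bad coordinates separately,
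$$\sum_{i\in R\setminus E}f_i^2\le9\kappa_0^2F(S)+81\kappa_0^4\sum_{r\le N}\ln^2(eN/r)=O(\Lambda^2/N).$$

Now let $u=(w\odot w)_H$. By (5), $\kappa_0^2\|u\|_2^2\le F(S)+\kappa_0^2N=\Lambda$. By (9), the entries of $\xi'_S$ that exceed $\kappa_0$ in absolute value have total square at most $1/\Delta$. Hence $\|u\odot\xi'\|_2^2\le2\Lambda$. Also $\|u\odot x\|_2^2\le\Lambda$, so $\|u\odot\hat x'\|_2=O(\sqrt\Lambda)$. Finally,
$$T-F(H)=\langle u\odot x,\xi'\rangle+\langle u\odot\hat x',\xi''\rangle.$$
In each inner product, the first vector is independent of the second. Lemma 2.1 with $\theta=(\Delta a)^{-1/2}\le\sqrt{\Lambda/a}$ bounds both by $O(\Lambda/\sqrt a)$, outside a further event of probability $4e^{-\lambda}$. ∎

*Proof of Theorem 1.3(a).* Condition on a root satisfying Lemma 3.2. Since $R_0$ samples $R$ at rate $1/\lambda$,
$$\mathbb E\Big|\frac{F(R_0)}{\pi_0}-F(R)\Big|\le2F(E)+\Big(\lambda\sum_{i\in R\setminus E}f_i^2\Big)^{1/2}=O(\Lambda/\sqrt a).$$
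Combine Markov's inequality, Lemma 3.1 and the bound on $|U_J|$. Each branch returns $F(R)\pm O(\Lambda/\sqrt a)$ with probability at least $0.9$. By Hoeffding's inequality, the median does so with probability at least $1-e^{-\lambda}$. Adding $T$ gives $F(S)\pm O(\Lambda/\sqrt a)$.

Take $a=\lceil C/\varepsilon^2\rceil$ and $\lambda=\lceil\ln(C/\delta)\rceil$ for a large constant $C$. Then $n\le N=O(n)$, and (3) gives the stated number of rows. ∎

## 4 Lower bounds for sparse weights

In this section $\varepsilon,\delta\le1/100$. By scaling, a sketch has error at most $\varepsilon(\|x\|_w^2+r^2/\Delta)$, with probability $1-\delta$, on vectors of norm at most a known $r$.

### 4.1 A single nonzero weight

**Lemma 4.1.** *Every $(\varepsilon,\delta,\Delta)$-sketch for $\mathcal S(1)$ has $k=\Omega(\min\{d,\Delta n\})$ rows.*

*Proof.* Suppose first that $d\ge\Delta n$, and put $\mu^2=d/\Delta$. Let $i$ be uniform in $[d]$, let $w=e_i$, and let $\omega$ be standard Gaussian. Consider the hypotheses
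$$x=\omega+\mu e_i\qquad\text{and}\qquad x=\omega+(1+20\varepsilon)\mu e_i.$$
Except with probability $3\delta$, we have $|\omega_i|\le2\varepsilon\mu$ and $\|x\|_2\le3\sqrt d$, and the sketch estimates $x_i^2$ within $11\varepsilon\mu^2$. Then $x_i^2\le(1+5\varepsilon)\mu^2$ under the first hypothesis and $x_i^2\ge(1+36\varepsilon)\mu^2$ under the second. So the estimate distinguishes them.

Given $A$ and $i$, the divergence between the two laws of $Ax$ is $\frac12(20\varepsilon\mu)^2\Pi_{ii}$, where $\Pi$ projects onto the row space of $A$. Its average is at most $200\varepsilon^2k/\Delta$. By (4), $k=\Omega(\Delta n)$.

If $d<\Delta n$, weaken the guarantee by decreasing $\Delta$ and increasing $\varepsilon,\delta$ until $\Delta n=d$. This is possible unless $d$ is below a universal constant, and then the trivial bound $k\ge1$ suffices. ∎

### 4.2 Information about spikes at many scales

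The hard input spreads its mass evenly over $J$ scales. Thus each scale has only a $1/J$ share of the mass, and a rare spike is informative only once its signal-to-noise ratio exceeds a threshold $h$. These two effects produce the two logarithmic factors.

Let $h\ge1$, $\gamma>0$ and $0<\eta\le1$. For $0\le j<J$, let $\mu_j^2=4^{-j}\mu_0^2$ and $q_j=\gamma/\mu_j^2$. Assume
$$\mu_j^2\ge h,\qquad q_j\le e^{-2h}\qquad(0\le j<J).\tag{10}$$
Then $q:=\sum_jq_j\le\min\{1/2,\,4\gamma/(3h)\}$. Let $\sigma$ be a uniform sign. Given $\sigma$, let $X$ take each of the values $\pm\mu_j$ with probability $(1+\eta\sigma)q_j/2$, and let it be zero otherwise.

**Lemma 4.2.** *We have $\mathrm I(\sigma;X)=O(\eta^2\gamma/h)$. For $\tau\ge0$ and an independent standard Gaussian $\omega$,*
$$\mathrm I(\sigma;\sqrt\tau X+\omega)=O(\eta^2\gamma\tau/h).$$

*Proof.* Mutual information is at most the average $\chi^2$-divergence of the conditional laws from the marginal law. This gives $\mathrm I(\sigma;X)\le\eta^2(q+q^2/(1-q))\le2\eta^2q$.

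For the second claim, let $\phi$ be the standard Gaussian density and put $u_j=\tau\mu_j^2$. Let $\phi_j$ be the equal mixture of the translates of $\phi$ by $\pm\sqrt{u_j}$. The marginal density is $\bar\phi=(1-q)\phi+\sum_jq_j\phi_j\ge\phi/2$. Writing $\|\psi\|_*^2=\int\psi^2/\bar\phi$, we have
$$\mathrm I(\sigma;\sqrt\tau X+\omega)\le\eta^2\Big\|\sum_jq_j(\phi_j-\phi)\Big\|_*^2.$$

Let $V=\{j:u_j>h\}$. Summing a geometric series, $q_V:=\sum_{j\in V}q_j\le4\gamma\tau/(3h)$. Since $(y-y')^2\le y^2+y'^2$ for $y,y'\ge0$,
$$\Big\|\sum_{j\in V}q_j(\phi_j-\phi)\Big\|_*^2\le q_V+2q_V^2=O(\gamma\tau/h).$$

For $j\notin V$, a Gaussian integral gives $\|\phi_j-\phi\|_*^2\le2(\cosh u_j-1)\le u_j^2e^h$. Moreover $q_ju_j=\gamma\tau$, so $q_ju_j\le\sqrt{\gamma\tau hq_j}$. By (10), $\sum_j\sqrt{q_j}\le2e^{-h}$. The triangle inequality now gives
$$\Big\|\sum_{j\notin V}q_j(\phi_j-\phi)\Big\|_*^2\le4\gamma\tau he^{-h}\le4\gamma\tau/h.$$
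Adding the two parts proves the lemma. ∎

Now form a random vector. Put each index in $Q$ independently with probability $\beta\le1/2$. Take independent copies $(\sigma_i,X_i)$ of $(\sigma,X)$ and an independent standard Gaussian vector $\omega$. Set $x_i=X_i$ for $i\in Q$ and $x_i=\omega_i$ otherwise. Write $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_d)$.

**Lemma 4.3.** *Every $k\times d$ matrix $A$ satisfies $\mathrm I(\boldsymbol\sigma;Ax\mid Q)=O(\eta^2\gamma\beta k/h)$.*

*Proof.* Let $P=[d]\setminus Q$, and define
$$\tau_i=\min\{\|u\|_2^2:\operatorname{supp}u\subseteq P\setminus\{i\},\ Au=Ae_i\},\qquad\bar\tau_i=\frac{\tau_i}{1+\tau_i}.$$
If no such $u$ exists, set $\tau_i=\infty$ and $\bar\tau_i=1$.

Fix $Q$ and apply the chain rule to the coordinates of $\boldsymbol\sigma$. In term $i$, reveal all other pairs $(\sigma_j,X_j)$. They are independent of $\sigma_i$, so this cannot decrease the term. Hence
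$$\mathrm I(\boldsymbol\sigma;Ax)\le\sum_{i\in Q}\mathrm I\big(\sigma_i;A(X_ie_i+\omega_P)\big).$$
If $u$ attains $\tau_i$, the observation in term $i$ is a function of $X_iu+\omega_P$. The component of that vector along $u$ has the form $\sqrt{\tau_i}X_i+N(0,1)$, and the rest is independent noise. Term $i$ is also always at most $\mathrm I(\sigma_i;X_i)$. By Lemma 4.2 and $\min\{1,\tau_i\}\le2\bar\tau_i$, it is $O(\eta^2\gamma\bar\tau_i/h)$.

For $i\in P$, minimizing over the value of $u_i$ shows that
$$\bar\tau_i=\min\{\|u\|_2^2:\operatorname{supp}u\subseteq P,\ Au=Ae_i\}.$$
This is the $i$th diagonal entry of the projection onto the row space of the submatrix of $A$ with columns $P$. So $\sum_{i\in P}\bar\tau_i\le k$. Since $\bar\tau_i$ is independent of whether $i\in Q$,
$$\mathbb E\sum_{i\in Q}\bar\tau_i=\frac\beta{1-\beta}\,\mathbb E\sum_{i\in P}\bar\tau_i\le2\beta k.\qquad∎$$

### 4.3 Proof of Theorem 1.3(b)

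Let $\ell'=\min\{\ell,d/(\Delta n)\}$. If $\ell'<5$, then $\Psi(\Delta n,\ell)=O(\min\{d,\Delta n\})$ and Lemma 4.1 applies. Otherwise, replacing $\ell$ by $\ell'$ leaves $\Psi$ unchanged and does not enlarge the set of weights. We may thus assume $\ell\ge5$ and $y:=d/(\Delta n\ell)\ge1$.

Put $s=ne^\ell$ and $L=\min\{\ell,\ln(ey)\}$. Use the random vector of Section 4.2 with
$$J=\lceil L/4\rceil,\quad h=\frac\ell4,\quad\beta=\frac s{2d},\quad\gamma=\frac1{\beta J\Delta},\quad\mu_0^2=\frac d{\Delta n},\quad\eta=40\varepsilon.$$
For $j<J$ we have $4^j\le e^{0.35L}$. Condition (10) follows, because
$$\mu_j^2\ge(ey)^{-0.35}y\ell\ge h,\qquad q_j=\frac{2\cdot4^je^{-\ell}}J\le2e^{-0.65\ell}\le e^{-2h}.$$

A tester receives the sketch $(A,\rho)$, the set $Q$, the vector $Ax$ and a sign vector $\boldsymbol\sigma'$. Under hypothesis 1, $\boldsymbol\sigma'=\boldsymbol\sigma$. Under hypothesis 0, it is an independent copy. The tester queries the indicator vector $w$ of $\{i\in Q:\sigma_i'=1\}$.

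The quantity $W=\|x\|_w^2$ is a sum of independent variables in $[0,\mu_0^2]$. Its mean is $d/(2\Delta)$ under hypothesis 0 and $(1+40\varepsilon)d/(2\Delta)$ under hypothesis 1. Similarly, $\mathbb E\|x_Q\|_2^2=d/\Delta$ and $\mathbb E|Q|=s/2$. By the tail bounds of Section 2.1, each of the following fails with probability at most $\delta$:
$$|W-\mathbb EW|\le4\varepsilon d/\Delta,\qquad\|x_Q\|_2^2\le2d/\Delta,\qquad\|\omega\|_2^2\le2d,\qquad|Q|\le s.$$

When all four hold, $w\in\mathcal S(s)$, $\|x\|_2^2\le4d$ and $W\le d/\Delta$. The sketch then estimates $W$ within $5\varepsilon d/\Delta$, except with probability $\delta$. The two means differ by $20\varepsilon d/\Delta$, so comparing the estimate with their midpoint errs with probability at most $5\delta$.

The divergence of hypothesis 1 from hypothesis 0 is the average over $A$ of $\mathrm I(\boldsymbol\sigma;Ax\mid Q)$. By (4) and Lemma 4.3,
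$$\ln(1/\delta)=O\Big(\frac{\varepsilon^2k}{\Delta Jh}\Big).$$
Hence $k=\Omega(\Delta n\ell L)=\Omega(\Psi(\Delta n,\ell))$. ∎

## 5 Dimensionality reduction for general weights

Let $t,m,\ell$ be as in Theorem 1.2, and put $D=\Delta t^{-2/p}$. If $t=n$, then $D\ge1$. Otherwise $D^2=t/n<1$. In both cases,
$$t=n\min\{1,D\}^2,\qquad m=t\max\{1,D\}=n\min\{D,D^2\}\le\Delta n.\tag{11}$$

### 5.1 Proof of Theorems 1.1 and 1.2(a)

We may assume $\Delta n\le d$ and $m\ell\le d$, since otherwise $K\ge d$ and the identity suffices. By Lemma 2.2(a) and the stability of $K$ under constant factors, it is enough to build a $(3\varepsilon,3\delta,\Delta)$-sketch for $\mathcal B_p$ with $O(K)$ rows.

Let $V_r=4^{1-r}t^{-2/p}$. At query time, split the support of $w\in\mathcal B_p$ into
$$S_0=\{i:w_i^2>V_1\},\qquad S_r=\{i:V_{r+1}<w_i^2\le V_r\}\quad(r\ge1).$$
Let $F_r=\sum_{i\in S_r}w_i^2x_i^2$. Since $\|w\|_p\le1$, we have $|S_0|\le t$ and $|S_r|\le\min\{d,t2^{pr}\}\le te^{r\ell}$. We use one sketch per class, with parameters that do not depend on $w$.

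For $S_0$, Theorem 1.3(a) with $\ell=1$ gives error $\varepsilon(F_0+1/\Delta)$ and failure probability $\delta$, using $O(\Delta n)$ rows.

For $r\ge1$, put
$$D_r=2^r\Delta V_r=4\cdot2^{-r}D,\qquad\varepsilon_r=\frac\varepsilon{\min\{1,D_r\}},\qquad\Delta_r=\max\{1,D_r\},\qquad\delta_r=\delta^r.$$
Then $n_r:=\varepsilon_r^{-2}\ln(1/\delta_r)\ge4^{-r}t$, so $w_{S_r}/\sqrt{V_r}\in\mathcal S(n_re^{3r\ell})$.

If $\varepsilon_r\le1/2$, use an $(\varepsilon_r,\delta_r,\Delta_r)$-sketch for this set. Its error on $F_r$ is at most $\varepsilon_r(F_r+V_r/\Delta_r)$. When $D_r\ge1$, this equals $\varepsilon(F_r+2^{-r}/\Delta)$. When $D_r<1$, it is at most $2\varepsilon2^{-r}/\Delta$, because $F_r\le V_r$.

If $\varepsilon_r>1/2$, store nothing and estimate $F_r$ by zero. Here $D_r<2\varepsilon$, so the error is at most $V_r\le2\varepsilon2^{-r}/\Delta$.

The errors sum to at most $3\varepsilon(\|x\|_w^2+1/\Delta)$, and the failure probabilities to at most $3\delta$. By (11),
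$$\Delta_rn_r=rn\min\{D_r,D_r^2\}\le16r2^{-r}m.$$
By Theorem 1.3(a) and (3), the number of rows for the classes $r\ge1$ is at most a constant times
$$\sum_{r\ge1}\Psi(16r2^{-r}m,3r\ell)\le\sum_{r\ge1}144r^3(1+r)2^{-r}\,\Psi(m,\ell)=O(\Psi(m,\ell)).$$
This proves Theorem 1.2(a). Theorem 1.1 follows from $K\le2\Delta n\ell^2$. ∎

### 5.2 Proof of Theorem 1.2(b)

By Lemma 2.2(b,c), we may assume that we have an $(\varepsilon,\delta,\Delta)$-sketch for $\mathcal B_p$. The reduction changes $\varepsilon$, $c$, $d$ and $K$ only by constant factors. Since $\mathcal S(1)\subseteq\mathcal B_p$, Lemma 4.1 gives $k=\Omega(\min\{d,\Delta n\})$. This is already $\Omega(K)$ if $\ell=1$, so assume $\ell>1$. Then $te^\ell\le d$.

Every $w\in\mathcal S(te^\ell)$ has $\|w\|_p^2\le e^2t^{2/p}$. After scaling, the sketch handles these weights with error
$$\varepsilon\big(\|x\|_w^2+e^2/D\big)\le\varepsilon'\big(\|x\|_w^2+1/\Delta'\big),\qquad\text{where }\ \varepsilon'=\frac{e^2\varepsilon}{\min\{1,D\}},\quad\Delta'=\max\{1,D\}.$$
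By (11), $n':=\varepsilon'^{-2}\ln(1/\delta)=e^{-4}t$ and $\Delta'n'=e^{-4}m$.

The condition on $\delta$ implies $\Delta^2n\ge c^{-2}\ln^{1+4/p}(1/\delta)$. Together with $\varepsilon\le c$ and $p\ge2$, this gives $t\ge c^{-2/3}\ln(1/\delta)$. Hence $\varepsilon'\le1/100$ for small $c$. Theorem 1.3(b), applied to $\mathcal S(n'e^\ell)$, and (3) give
$$k=\Omega(\Psi(e^{-4}m,\ell))=\Omega(\Psi(m,\ell)).\qquad∎$$

### 5.3 Discussion of results

Linearity and a union bound give a guarantee for pairwise distances.

**Corollary 5.1.** *Let $\mathcal X,\mathcal W\subset\mathbb R^d$ be finite and nonempty. In dimension*
$$O\big(\min\{p,\ln d\}^2\,\Delta\varepsilon^{-2}\ln(|\mathcal X||\mathcal W|/\delta)\big),$$
*with probability at least $1-\delta$, the estimate $\rho(g(x)-g(y),w)$ satisfies (1) for $x-y$, simultaneously for all $x,y\in\mathcal X$ and $w\in\mathcal W$.*

We also obtain the optimal dimension for near-uniform weights, with no uniformity assumption on $x$.

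**Corollary 5.2.** *Fix $\zeta\ge2$. Let $\varepsilon,\delta$ be sufficiently small and let $d\ge n^2$. The optimal dimension for relative error $\varepsilon$ with probability $1-\delta$, for each $x$ and each $w$ with $1\le w_i^2\le\zeta$, is $\Theta_\zeta(n\ln^2d)$.*

*Proof.* For the upper bound, use (2) with $p=\infty$ and $\Delta=\zeta$. For the lower bound, let $\|w\|_\infty=1$. Query the weights $\sqrt{1+w_i^2}$ and the all-ones weights, and subtract. This estimates $\|x\|_w^2$ within $3\varepsilon\|x\|_2^2$ with probability at least $1-2\delta$. Now apply Theorem 1.2(b) with $p=\infty$ and $\Delta=1$. ∎

Thus, letting the weights vary by a constant factor after compression costs a factor of order $\ln^2d$ over the JL dimension.

## 6 Discussion and Conclusions

Every finite $p$-norm of the weights admits a dimension-free guarantee with linear dependence on $\Delta$, and the maximum norm admits no dimension-free guarantee.

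Two limitations remain. First, when $\ln(1/\delta)>(c\Delta/\varepsilon)^{p/2}$, our upper and lower bounds may differ by a factor $O(p^2)$. They remain tight there for every fixed $p$. Second, our estimator takes a median, so it need not be unbiased, unlike that of Moretti et al. It would also be useful to attain the same dimension with a map that is fast to apply.
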